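\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}

\title{Uniqueness and Multiplicity in the $n$-Player\\ Reverse War of Attrition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the reverse war of attrition, players commit to stopping dates, earn rents until they stop, and are penalized when a rival stops before them. Sta\'nczak and Struski (2026) prove uniqueness among symmetric equilibria for two identical players. We characterize all Nash equilibria for any number of heterogeneous players with positive, continuous, history-dependent rents and penalties, under a balance condition that always holds for two players. If in addition there are two players, or the players are identical, or payoffs are stationary, there is at most one Nash equilibrium, and we give a necessary and sufficient condition for existence. With a common history-independent penalty, balance means that each player's share of the sum of the waiting rents is below $1/(n-1)$. For $n\ge3$, no larger constant ensures uniqueness. Without assuming balance, we give an exact uniqueness criterion for long horizons, constant penalties, and rents that are a nondecreasing log-convex function of the number of earlier movers. In Bertrand repricing with identical firms, a constant penalty, no discounting, and a long horizon, equilibrium is unique with at most four firms and is not unique with seven or more.
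\end{abstract}

\thispagestyle{empty}
\newpage
\setcounter{page}{1}

\section{Introduction}\label{sec:1}

When every firm profits from postponing an adjustment but is hurt if a competitor adjusts first, does competition determine the timing? Several retailers may be selling old stock at an old price. Several plants may be running toward an overhaul. Each would like to continue a little longer, and each fears the rush of orders that follows a rival's withdrawal. The firms might all randomize over the same dates. They might instead divide roles, with some leaving early and another holding out to the end.

\citet{SS} model this situation as a \emph{reverse war of attrition} (RWoA). Two identical players commit to dates in $(0,T]$. A waiting player earns $g_0(t)$ before the rival moves. A rival's move at $s$ costs it $\Lambda(s)$ and changes its rent to $g_1(t;s)$. Their main theorem assumes $g_1\ge g_0$ and a mass condition, $M(0)>1$, and concludes that exactly one equilibrium is symmetric. It expressly leaves asymmetric equilibria aside. That question matters, because wars of attrition and all-pay auctions often have many asymmetric equilibria \citep{HWW,BKV96}.

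We study all Nash equilibria of an $n$-player version of the game. Players may differ. Each earlier move by a rival triggers a penalty, and both rents and penalties may depend on who has moved and when. Such dependence arises whenever payoffs are governed by a stock whose depletion responds to rivals' actions.

The central condition is \emph{balance}. It requires that, whatever is believed about past moves, positive stopping densities can make all players indifferent at once, and that a higher rent for one player calls for a higher density from each of its rivals. Every two-player game is balanced. So is every game with identical players and a history-independent penalty in which rivals' moves raise the rent with diminishing returns.

Theorem \ref{thm1} describes every equilibrium of a balanced game. All players begin to randomize on the same date, each continues until its probability is used up, and at most one has an atom, located at $T$. Equilibria correspond one-to-one to the roots of a scalar shooting equation, and they are strictly Pareto ranked. There is at most one root if there are two players, if the players are identical, or if payoffs are stationary. In each of these cases, a single solution of the indifference equations, started at date zero, decides existence. For the original game, the theorem excludes asymmetric equilibria, weakens $g_1\ge g_0$ to $g_1>0$, and shows that $M(0)\ge1$ is necessary and sufficient for existence when $g_1\ge g_0$.

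Balance can fail when rents rise steeply as rivals leave, as they do when the remaining Bertrand competitors divide a fixed demand. Theorem \ref{thm2} therefore drops balance and treats constant penalties, long horizons, and rents that are a nondecreasing log-convex function of the number of earlier movers. It gives a necessary and sufficient condition for uniqueness. For identical Bertrand firms in this benchmark, equilibrium is unique with up to four firms and asymmetric equilibria exist with seven or more. An explicit integral decides the two remaining cases.

Several of our tools are old. The deviation arguments that remove atoms are standard, and the two-player comparison argument adapts the positive-operator method of classical games of timing \citep{Shiffman,Karlin}. Our main contribution concerns three or more players, where the indifference equations are nonlinear and a player might pause and later resume randomizing. We show that balance resolves both difficulties. It rules out resumption, and for identical players it makes the nonlinear indifference operator order preserving.

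Section \ref{sec:2} reviews earlier work, and Section \ref{sec:3} sets out the game. Section \ref{sec:4} derives properties of all equilibria. Section \ref{sec:5} proves the two theorems, and Section \ref{sec:6} applies them. Section \ref{sec:7} gives two examples that mark the limits of the uniqueness statement. Section \ref{sec:8} concludes.

\section{Related Work}\label{sec:2}

\subsection{Games of Timing with Committed Dates}

The two-player model, its interpretation through a productive buffer, the applications, and the idea of shooting on the start of the support all come from \citet{SS}. Their monotonicity proof uses a Volterra kernel proportional to $g_1-g_0$, which explains their sign restriction.

Games whose payoffs increase in a player's own date and jump on the diagonal have a long history. \citet{Shiffman} and \citet{Karlin} reduce the zero-sum case to integral equations with positive kernels. \citet{Sud69,Sud70} studies the supports and existence of equilibria in two-person non-zero-sum versions. The two-player case of Theorem \ref{thm1} belongs to this tradition, and we claim no new method for it. For many players, \citet{PS} prove existence and uniqueness in a class of silent duels won by the first player to hit a target. \citet{ParkSmith} study timing games with rewards determined by stopping rank. In our game, the return to waiting may depend on the dates of all earlier moves.

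\subsection{All-Pay Contests and Spillovers}

If $T-t$ is read as a bid, the RWoA is an all-pay contest in which rivals' bids affect a player's payoff beyond determining its rank. \citet{BKV12} characterize symmetric equilibria of two-player contests with affine spillovers of this kind. The closest uniqueness theorem is that of \citet{BT}, who solve asymmetric two-player all-pay auctions with spillovers by Volterra equations. Their spillover enters the winner's payoff, whereas ours enters the late mover's. When $g_1(t;s)$ does not depend on $s$, subtracting a function of the rival's date converts one form into the other, so the two-player results overlap there. With more than two bidders, their uniqueness result no longer holds, and they characterize particular classes of equilibria.

Without spillovers, \citet{BKV96} find a continuum of asymmetric equilibria among three or more identical bidders, and \citet{BK} treat identical bidders with several prizes. Constructions in which the set of randomizing players changes along the action axis appear in \citet{BL} and \citet{Siegel}. We know of no earlier characterization of all equilibria that covers many players and the history dependence allowed here.

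\subsection{Positive Operators}

Lemma \ref{lem:linear} rests on a textbook property of $M$-matrices \citep{BP}. Lemma \ref{lem:monotone} uses the minimal-ratio comparison of Perron--Frobenius theory, in its form for homogeneous order-preserving maps \citep{LN}. The inequality by which diminishing returns imply balance is the self-bounding property familiar from \citet{BLM}.

\section{The $n$-Player Reverse War of Attrition}\label{sec:3}

\subsection{Players, Dates, and Histories}

The set of players is $N=\{1,\dots,n\}$, with $n\ge2$. They simultaneously commit to dates $x_i\in(0,T]$, where $T<\infty$. A mixed strategy is a Borel probability measure $\mu_i$ on $(0,T]$, and players randomize independently. Throughout, \emph{equilibrium} means Nash equilibrium in these strategies.

Let $H_t=[0,t]\cup\{\infty\}$, where $\infty$ is an isolated point meaning ``has not moved.'' A history at $t$ is a vector $h\in H_t^n$. The history generated by $x$ just before $t$ is $x^t$, where $x_k^t=x_k$ if $x_k<t$ and $x_k^t=\infty$ otherwise.

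\subsection{Rents, Penalties, and Payoffs}

A waiting player $i$ earns the flow $G_i(t;h_{-i})$. If rival $j$ moves at $t$ while $i$ is waiting, then $i$ pays $\Lambda_{ij}(t;h_{-ij})$. Both are measured in date-zero values.

\begin{assumption}[Regularity]\label{a1}
Every $G_i$ and every $\Lambda_{ij}$, $j\neq i$, is continuous and strictly positive on its compact domain, on which $0\le t\le T$ and each history coordinate lies in $H_t$.
\end{assumption}

This assumption is maintained throughout. Let $\bar G$ be an upper bound for the rents and $\lambda>0$ a lower bound for the penalties.

Ties are broken by a uniformly random priority order, drawn independently of the dates. Write $j\prec i$ if $x_j<x_i$, or if $x_j=x_i$ and $j$ has priority over $i$. Let $h^j_k=x_k$ if $k\prec j$, and $h^j_k=\infty$ otherwise. Player $i$ receives
\[
\int_0^{x_i}G_i(u;x^u_{-i})\,du-\sum_{j\prec i}\Lambda_{ij}(x_j;h^j_{-ij}).
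\]
The game of \citet{SS} is the case
\begin{equation}\label{eq:original}
n=2,\quad G_i(t;\infty)=e^{-rt}g_0(t),\quad G_i(t;s)=e^{-rt}g_1(t;s),\quad \Lambda_{ij}(t)=e^{-rt}\Lambda(t).
\end{equation}

Players are \emph{identical} if all the $G_i$ are one function and all the $\Lambda_{ij}$ are one function, each symmetric in its history coordinates. Payoffs are \emph{stationary} if there are positive continuous functions $\alpha_i(t)$ such that $G_i/\alpha_i$ and $\Lambda_{ij}/\alpha_i$ depend on $(t,h)$ only through who has moved and the time elapsed since each move. Stationarity permits differences across players, including different discount rates.

\subsection{Expected Payoffs Against Mixed Rivals}

A \emph{belief at $t$} is a vector $\nu=(\nu_1,\dots,\nu_n)$ of probability measures on $H_t$. Taking expectations under their product, define a vector $R$ and a matrix $L$ by
\[
R_i(t,\nu)=\E\,G_i(t;h_{-i}),\qquad L_{ij}(t,\nu)=\E\,\Lambda_{ij}(t;h_{-ij})\quad(j\ne i),\qquad L_{ii}=0 .
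\]
Given a mixed profile $\mu$, let $\mu_i^t$ be the law of $x_i^t$, and abbreviate $R(t)=R(t,\mu^t)$ and $L(t)=L(t,\mu^t)$. We use left-continuous distribution functions $F_i(t)=\mu_i((0,t))$ on $[0,T]$. Thus $1-F_i(T)$ is player $i$'s atom at $T$.

The expected penalties generated by $i$'s rivals define a finite measure
\[
P_i(E)=\sum_{j\ne i}\E\bigl[\Lambda_{ij}(x_j;h^j_{-ij})\mathbf 1\{x_j\in E\}\bigr].
\]
It does not depend on $i$'s own date. It has the same null sets as $\sum_{j\ne i}\mu_j$, and $P_i\ge\lambda\sum_{j\ne i}\mu_j$. Put
\[
V_i(t)=\int_0^tR_i(u)\,du-P_i((0,t)),\qquad 0\le t\le T .
\]
The expected payoff $U_i(t)$ from choosing $t$ is $V_i(t)$ less the expected penalties from ties at $t$. Hence
\begin{equation}\label{eq:UV}
U_i(t)\le V_i(t),\quad\text{with equality if and only if no rival has an atom at }t.
\end{equation}
If every $F_j$ is Lipschitz, with derivative $f_j$, ties before $T$ have probability zero. Then $V_i$ is Lipschitz and
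\begin{equation}\label{eq:derivative}
V_i'(t)=R_i(t)-\sum_{j\ne i}L_{ij}(t)f_j(t)\qquad\text{for almost every }t.
\end{equation}

\section{Atoms, Densities, and the Start of Mixing}\label{sec:4}

Fix an equilibrium, with payoffs $v_i$. The function $V_i$ is left-continuous, is continuous at zero, and agrees with $U_i$ outside a countable set. Therefore $V_i\le v_i$ on $[0,T]$. Define the set of \emph{active} players at $t$ by
\[
A(t)=\{i:V_i(t)=v_i\}.
\]
By \eqref{eq:UV}, $\mu_i$ is concentrated on the dates at which $i$ is active.

\begin{proposition}[Atoms and densities]\label{prop:atoms}
In every equilibrium, no player has an atom before $T$, at most one has an atom at $T$, and each $F_i$ is Lipschitz on $[0,T]$.
\end{proposition}

\begin{proof}
Suppose $j$ has an atom at $t$. Then $v_j=U_j(t)\le V_j(t)\le v_j$, so by \eqref{eq:UV} no rival has an atom there. Suppose also that $t<T$. Every rival $i$ has $V_i(t+)\le v_i-\lambda\mu_j(\{t\})$. For small $\varepsilon>0$, therefore, no rival puts mass on $[t,t+\varepsilon)$. This gives $V_j(t+\varepsilon)>V_j(t)=v_j$, a contradiction.

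Each $V_i$ is now continuous, and so equals $v_i$ on the support of $\mu_i$. Fix $j$ and $0\le s<t<T$. Let $u$ be the last point of $[s,t]$ that lies in the support of some rival $i$, and put $u=s$ if there is none. If $u>s$, then $V_i(s)\le V_i(u)$ gives
\[
\lambda\bigl(F_j(u)-F_j(s)\bigr)\le P_i([s,u))\le\bar G\,(u-s).
\]
No rival puts mass on $[u,t]$, so $V_j$ is strictly increasing there and $F_j(t)=F_j(u)$. Hence $F_j(t)-F_j(s)\le(\bar G/\lambda)(t-s)$. Left continuity extends this bound to $t=T$.
\end{proof}

The derivative of a Lipschitz function vanishes almost everywhere on each of its level sets. Thus, for almost every $t$,
\begin{equation}\label{eq:complementarity}
\sum_{j}L_{ij}(t)f_j(t)=R_i(t)\quad\text{for }i\in A(t),\qquad f_i(t)=0\quad\text{for }i\notin A(t).
\end{equation}

\begin{lemma}[Start of mixing]\label{lem:start}
In every equilibrium there is a first date $\tau\in[0,T)$ at which some player is active. Every $F_i$ vanishes on $[0,\tau]$, and $|A(t)|\ge2$ for almost every $t\in[\tau,T]$.
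\end{lemma}

\begin{proof}
The set $\{t:A(t)\ne\emptyset\}$ is closed and carries every $\mu_i$. By Proposition \ref{prop:atoms} it contains a date below $T$. This gives $\tau$, and $F_i(\tau)=0$.

Suppose $A(t)=\emptyset$ for some $t>\tau$. Let $u$ be the last earlier date at which some player $i$ is active. No player puts mass on $[u,t)$, so $V_i(t)>V_i(u)=v_i$, which is impossible. Finally, \eqref{eq:complementarity} cannot hold with $A(t)=\{i\}$, because it would give $R_i(t)=0$.
\end{proof}

\section{The Set of Nash Equilibria}\label{sec:5}

\subsection{Balance and the Indifference System}

\begin{assumption}[Balance]\label{a2}
For every date $t$ and every belief $\nu$ at $t$, the matrix $L=L(t,\nu)$ is invertible, the off-diagonal entries of $L^{-1}$ are strictly positive, and all coordinates of $\rho=L^{-1}R(t,\nu)$ are strictly positive.
\end{assumption}

The vector $\rho$ lists the densities that would keep everyone indifferent. The assumption involves only primitives, and in leading cases it can be checked history by history.

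\begin{proposition}[Balanced games]\label{prop:balance}
\leavevmode
\begin{enumerate}
\item[(i)] Every two-player game is balanced.
\item[(ii)] If $\Lambda_{ij}=\alpha_i(t)\beta_j(t)$ with positive factors, the game is balanced if and only if
\begin{equation}\label{eq:share}
\frac{G_j(t;h_{-j})}{\alpha_j(t)}<\frac1{n-1}\sum_{i\in N}\frac{G_i(t;h_{-i})}{\alpha_i(t)}\qquad\text{for all }j,\ t,\text{ and }h\in H_t^n.
\end{equation}
\item[(iii)] If $n=3$ and $\Lambda_{ij}=\Lambda_{ji}$, the game is balanced if and only if $G_1\Lambda_{23}$, $G_2\Lambda_{13}$, and $G_3\Lambda_{12}$ satisfy the strict triangle inequalities at every $(t,h)$.
\item[(iv)] Suppose that players are identical and the penalty depends only on the date. Suppose also that, holding fixed the current date and the dates of the moves, the rent is a nondecreasing submodular function of the set of rivals that have moved. Then the game is balanced.
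\end{enumerate}
\end{proposition}

\begin{proof}
In (i), $L^{-1}$ has zero diagonal and off-diagonal entries $1/L_{21}$ and $1/L_{12}$. In (ii),
\[
(L^{-1})_{ji}=\frac1{\beta_j\alpha_i}\Bigl(\frac1{n-1}-\mathbf 1\{i=j\}\Bigr).
\]
So \eqref{eq:share} says that $\rho>0$ at beliefs consisting of point masses, and taking expectations extends this to all beliefs.

In (iii), the first row of $L^{-1}$ is $(-L_{23},L_{13},L_{12})/(2L_{12}L_{13})$, and the other rows are analogous. For distinct $i,j,k$, independence gives $R_iL_{jk}=\E[G_i\Lambda_{jk}]$. The claim follows as in (ii).

In (iv), fix $t,h,j$. Let $S$ be the set of $j$'s rivals that have moved, and write the rent as a set function $G(\cdot)$. Monotonicity gives $G_i\ge G(S\setminus\{i\})$ for $i\neq j$. Submodularity gives $\sum_{i\in S}[G(S)-G(S\setminus\{i\})]\le G(S)-G(\emptyset)$. Hence $\sum_{i\ne j}G_i\ge(n-2)G_j+G(\emptyset)>(n-2)G_j$, which is \eqref{eq:share}.
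\end{proof}

Balance is stated for the full set of players, but it controls every smaller group as well.

\begin{lemma}[Inactive players lose from delay]\label{lem:linear}
Under Assumption \ref{a2}, fix $(t,\nu)$ and $A\subseteq N$ with $|A|\ge2$. Exactly one $f\in\mathbb R^n$ satisfies $(Lf)_i=R_i$ for $i\in A$ and $f_j=0$ for $j\notin A$. This vector has
\[
f_i>0\quad\text{for }i\in A,\qquad R_j-(Lf)_j<0\quad\text{for }j\notin A.
\]
\end{lemma}

\begin{proof}
The case $A=N$ is part of the assumption. Otherwise let $I=N\setminus A$ and $W=L^{-1}$. Let $y$ be a column of $L$ whose index lies in $A$. Then $(Wy)_I=0$ and $y_I>0$. Also $y_A$ is nonnegative, and it is nonzero because $|A|\ge2$. Thus
\[
-W_{II}\,y_I=W_{IA}\,y_A>0 .
\]
A square matrix with nonpositive off-diagonal entries that maps some strictly positive vector to a strictly positive vector is invertible, with a nonnegative inverse \citep[Chapter 6, Theorem 2.3]{BP}. This applies to $-W_{II}$.

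Write $e=Lf-R$, so that $f=\rho+We$. The conditions on $f$ are equivalent to $e_A=0$ and $-W_{II}e_I=\rho_I$. They have a unique solution, and it satisfies $e_I>0$. Finally, $f_A=\rho_A+W_{AI}e_I>0$.
\end{proof}

Denote this vector by $\Psi^A(t,\nu)$, and put $\Psi^A=0$ when $|A|\le1$.

\subsection{Shooting and the Main Theorem}

For a trial start $\tau\in[0,T]$, we seek a mixed profile whose distribution functions are Lipschitz, vanish on $[0,\tau]$, and satisfy
\begin{equation}\label{eq:shoot}
f(t)=\Psi^{B(t)}(t,\mu^t)\quad\text{for almost every }t\in[\tau,T],\qquad B(t)=\{i:F_i(t)<1\}.
\end{equation}
Any remaining probability is placed at $T$. Since $\mu^t$ depends only on the densities before $t$, this is a Volterra system. It changes form whenever a player's probability runs out.

\begin{lemma}[Shooting map]\label{lem:shoot}
Under Assumption \ref{a2}, system \eqref{eq:shoot} has exactly one solution $\mu[\tau]$ for each $\tau\in[0,T]$. For this solution, let
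\[
Z(\tau)=\min\{t\in[0,T]:|B(t)|\le1\},
\]
with $Z(\tau)=\infty$ if there is no such date. The sets $\{\tau:Z(\tau)\le T\}$ and $\{\tau:Z(\tau)\ge T\}$ are closed.
\end{lemma}

The proof is in Appendix \ref{app}. The next lemma compares different starts. It does not require a rival's move to raise the rent.

\begin{lemma}[An earlier start finishes earlier]\label{lem:monotone}
Let Assumption \ref{a2} hold. Suppose that (a) $n=2$, or (b) players are identical, or (c) payoffs are stationary. If $\tau<\tilde\tau$ and $Z(\tilde\tau)\le T$, then $Z(\tau)<Z(\tilde\tau)$.
\end{lemma}

\begin{proof}
In case (c), the factors $\alpha_i$ cancel from the equations defining $\Psi^A$. By uniqueness in Lemma \ref{lem:shoot}, changing the start translates the solution. Hence $Z(\tau)=Z(\tilde\tau)-(\tilde\tau-\tau)$.

In cases (a) and (b), we first show that, between $\tau$ and $\min\{Z(\tau),T\}$, each player's density solves a scalar equation $f_j(t)=\Phi_t(\mu_j^t)$. Here $\Phi_t$ is a positive function on the nonzero finite nonnegative measures on $H_t$. It may depend on $j$ but not on $\tau$, and it satisfies
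\begin{equation}\label{eq:order}
\Phi_t(\theta\nu)=\theta\,\Phi_t(\nu)\quad(\theta>0),\qquad \Phi_t(\nu+\sigma)>\Phi_t(\nu)\quad(\sigma\ge0,\ \sigma\ne0).
\end{equation}
In case (a), take $\Phi_t(\nu)=\int G_i(t;s)\,\nu(ds)/\Lambda_{ij}(t)$, where $i$ is $j$'s rival.

In case (b), we may assume $n\ge3$. Uniqueness in Lemma \ref{lem:shoot} makes all coordinates of $\mu[\tau]$ equal, so we can take
\[
\Phi_t(\nu)=\frac{\int G(t;\cdot)\,d\nu^{\otimes(n-1)}}{(n-1)\int\Lambda(t;\cdot)\,d\nu^{\otimes(n-2)}} .
\]
This function is homogeneous of degree one. To obtain \eqref{eq:order}, it suffices to show that $\log\Phi_t$ has a positive derivative at any probability measure $\nu$ in the direction of any probability measure $\sigma$. Let $g$ and $\ell$ be the integrals in the numerator and denominator. Let $\hat g$ and $\hat\ell$ be the same integrals with one factor $\nu$ replaced by $\sigma$. The derivative is $(n-1)\hat g/g-(n-2)\hat\ell/\ell$.

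Now apply balance at the belief $(\sigma,\nu,\dots,\nu)$. By symmetry, $\rho_2=\dots=\rho_n$. The first two rows of $L\rho=R$ are
\[
g=(n-1)\ell\rho_2,\qquad \hat g=\ell\rho_1+(n-2)\hat\ell\rho_2 .
\]
It follows that
\[
(n-1)\frac{\hat g}{g}-(n-2)\frac{\hat\ell}{\ell}=\frac{\rho_1}{\rho_2}>0,
\]
which proves \eqref{eq:order}.

Let $z=Z(\tilde\tau)$, and suppose that $Z(\tau)\ge z$. Choose a player whose probability runs out at $z$ under the start $\tilde\tau$. Dropping its index, write $f,F,\mu$ and $\tilde f,\tilde F,\tilde\mu$ for its strategies under the two starts. The scalar equation gives positive continuous versions of $f$ on $[\tau,z]$ and of $\tilde f$ on $[\tilde\tau,z]$. Let $\theta>0$ be the minimum of $f/\tilde f$ on $[\tilde\tau,z]$, attained at $t$.

The measure $\mu^t-\theta\tilde\mu^t$ is nonnegative on $[0,t]$ and has positive mass on $[\tau,\tilde\tau]$. It is also nonnegative at $\infty$, because
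\[
1-F(t)\ge\int_t^zf(s)\,ds\ge\theta\int_t^z\tilde f(s)\,ds=\theta\bigl(1-\tilde F(t)\bigr).
\]
By \eqref{eq:order}, $f(t)=\Phi_t(\mu^t)>\theta\,\Phi_t(\tilde\mu^t)=\theta\tilde f(t)$. This contradicts the choice of $t$.
\end{proof}

\begin{theorem}[All Nash equilibria of a balanced game]\label{thm1}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item[(i)] The Nash equilibria are exactly the profiles $\mu[\tau]$ with $Z(\tau)=T$. In such an equilibrium, each player $i$ has support $[\tau,z_i]$ for some $z_i>\tau$, with positive density there. At least two players have $z_i=T$. At most one player has an atom, and it is at $T$. Payoffs are
\[
v_i=\int_0^\tau G_i(u;\infty,\dots,\infty)\,du,
\]
so distinct equilibria are strictly Pareto ranked.
\item[(ii)] An equilibrium exists if and only if $Z(\tau)\le T$ for some $\tau$.
\item[(iii)] Suppose that $n=2$, or that players are identical, or that payoffs are stationary. Then there is exactly one Nash equilibrium if $Z(0)\le T$, and there is none otherwise. With identical players, the equilibrium is symmetric and atomless.
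\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take an equilibrium, and let $\tau$ be given by Lemma \ref{lem:start}. By that lemma, \eqref{eq:complementarity}, and Lemma \ref{lem:linear}, we have $f(t)=\Psi^{A(t)}(t,\mu^t)$ almost everywhere on $[\tau,T]$. At almost every such date, active players have $V_i'=0$ and inactive players have $V_i'<0$. Every $V_i$ is therefore nonincreasing on $[\tau,T]$. It is strictly increasing on $[0,\tau]$, where nobody moves. Hence $v_i=V_i(\tau)$, which is the stated payoff, and player $i$ is active precisely on an interval $[\tau,z_i]$.

If $\tau\le t<z_i$, then $F_i(t)<1$, since $f_i>0$ almost everywhere on $(t,z_i)$. If $t>z_i$, then $F_i(t)=1$, since $\mu_i$ is concentrated on $[\tau,z_i]$. Thus $A(t)=B(t)$ at all but finitely many dates in $[\tau,T]$, and the equilibrium is $\mu[\tau]$. The sets $B(t)$ shrink over time, so Lemma \ref{lem:start} gives $|B(t)|\ge2$ for every $t<T$. Proposition \ref{prop:atoms} gives $|B(T)|\le1$. Hence $Z(\tau)=T$, and the claims about supports and atoms follow.

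Conversely, suppose $Z(\tau)=T$, and consider $\mu[\tau]$. Put $z_i=\sup\{t\le T:F_i(t)<1\}$, so that $\mu_i$ is concentrated on $[\tau,z_i]$. By \eqref{eq:derivative} and Lemma \ref{lem:linear}, $V_i$ increases up to $\tau$, is constant on $[\tau,z_i]$, and decreases afterward. By \eqref{eq:UV}, no date pays more than $V_i(\tau)$. Moreover, $U_i=V_i$ before $T$. If $i$ has an atom at $T$, then no rival does, so $U_i(T)=V_i(T)$ as well. Hence $\mu_i$ earns $V_i(\tau)$ and is a best response.

(ii) Necessity follows from (i). The two closed sets in Lemma \ref{lem:shoot} cover $[0,T]$, and the second contains $T$ because $Z(T)=\infty$. If the first is nonempty, they intersect, since $[0,T]$ is connected.

(iii) By Lemma \ref{lem:monotone}, the equation $Z(\tau)=T$ has at most one root, and a root can exist only if $Z(0)\le T$. Part (ii) gives the converse. With identical players, $\mu[\tau]$ is symmetric, so an atom of one player would be shared by all. Part (i) excludes this.
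\end{proof}

\begin{corollary}[The original game]\label{cor}
Consider \eqref{eq:original} with $g_0,g_1,\Lambda$ continuous and strictly positive. Let $f^0$ be the continuous solution on $[0,T]$ of the linear Volterra equation
\[
\Lambda(t)f^0(t)=g_0(t)+\int_0^t\bigl[g_1(t;s)-g_0(t)\bigr]f^0(s)\,ds .
\]
If $\int_0^tf^0\ge1$ for some $t\le T$, the game has exactly one Nash equilibrium, and it is symmetric and atomless. Otherwise the game has no Nash equilibrium. When $g_1\ge g_0$, the condition is $M(0):=\int_0^Tf^0\ge1$.
\end{corollary}

\begin{proof}
The game is balanced by Proposition \ref{prop:balance}(i). Until probability runs out, system \eqref{eq:shoot} with $\tau=0$ is the displayed equation. So the condition says $Z(0)\le T$. If $g_1\ge g_0$, successive approximation gives $f^0>0$, and the integral is largest at $T$.
\end{proof}

\subsection{An Exact Criterion Without Balance}\label{sec:5.3}

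When balance fails, a player that pauses may later recover its loss, because its rent rises quickly as the others leave. We now determine exactly when this produces further equilibria in a benchmark class.

Let $n\ge3$, and let all penalties equal one constant, normalized to $1$. Let the rent be $\gamma_m>0$ when $m$ rivals have moved, where
\begin{equation}\label{eq:logconvex}
1\le\frac{\gamma_1}{\gamma_0}\le\frac{\gamma_2}{\gamma_1}\le\dots\le\frac{\gamma_{n-1}}{\gamma_{n-2}} .
\end{equation}
For $X$ binomial with parameters $(n-2,x)$, and for $0\le p<1$ and $p\le x\le 1$, define
\[
\kappa(x)=\frac{\E\gamma_{X+1}}{\E\gamma_X}-1,\qquad
\omega_p(x)=\frac{(n-2)(x-p)\kappa(x)}{1+p\kappa(x)},\qquad
J(p)=\frac1{1-p}\int_p^1\omega_p(x)\,dx .
\]
The proof below shows that $(1-p)(J(p)-1)$ is the gain from waiting until $T$ for a lone player that pauses after using probability $p$, while its rivals keep one another indifferent.

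\begin{theorem}[Uniqueness with log-convex rents]\label{thm2}
In this benchmark, assume \eqref{eq:logconvex} and $T\ge(n-1)/\gamma_0$. There is exactly one symmetric equilibrium. It is the only Nash equilibrium if and only if $J(p)<1$ for every $p\in[0,1)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the symmetric equilibrium.} The results of Section \ref{sec:4} do not use balance. They show that a symmetric equilibrium is atomless and satisfies
\begin{equation}\label{eq:symmetric}
(n-1)F'=\sum_{m=0}^{n-1}\binom{n-1}{m}F^m(1-F)^{n-1-m}\gamma_m\quad\text{on }[\tau,T],
\end{equation}
with $F(\tau)=0$ and $F(T)=1$. The equation is autonomous, and $F'\ge\gamma_0/(n-1)$. The boundary conditions therefore determine a unique $\tau\ge0$ and a unique $F$. Under this profile, $V_i$ increases before $\tau$ and is constant afterward, so the profile is an equilibrium.

\emph{Step 2: the payoff of an inactive player.} Let $Y$ be a sum of $n-2$ independent Bernoulli variables. We claim that $\E\gamma_{Y+1}/\E\gamma_Y$ is nondecreasing in each success probability $q$. Let $Y'$ be the sum of the other variables, and put $c_l=\E\gamma_{Y'+l}$. The ratio is
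\[
\frac{(1-q)c_1+qc_2}{(1-q)c_0+qc_1}.
\]
It is nondecreasing in $q$ because $c_1^2\le c_0c_2$, by \eqref{eq:logconvex} and the Cauchy--Schwarz inequality. In particular, $\kappa$ and $\omega_p$ are nonnegative and nondecreasing.

Consider a date at which $a\ge2$ players have $V_i'=0$, a common value $F_i=x$, and a common density $f$. Suppose that all other players have zero density and distribution values at most $x$. Let $i$ belong to the first group and $j$ to the second, with $F_j=p$. Let $Y$ count the moves made by the remaining $n-2$ players, and put $k=\E\gamma_{Y+1}/\E\gamma_Y-1$. Then $0\le k\le\kappa(x)$, and
\[
R_i=(a-1)f,\qquad \frac{R_j}{R_i}=\frac{1+xk}{1+pk}.
\]
Consequently $f>0$ and
\begin{equation}\label{eq:laggard}
V_j'=R_j-af=f\Bigl[\frac{(a-1)(x-p)k}{1+pk}-1\Bigr]\le f\,[\omega_p(x)-1].
\end{equation}
Equality holds when $a=n-1$.

\emph{Step 3: necessity.} The function $J$ is continuous and tends to zero as $p\uparrow1$. If the criterion fails, then $J(p)=1$ for some $p\in[0,1)$. Let all players follow the differential equation \eqref{eq:symmetric} until $F=p$. From then on, let player $n$ pause, while the others follow $(n-2)F'=R_1$ until $F=1$. Since $F'\ge\gamma_0/(n-1)$ throughout, this path can be started at a date $\tau\ge0$ so as to end at $T$. Player $n$ places its remaining probability $1-p$ at $T$.

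Every $V_i$ increases before $\tau$. For $i<n$ it is constant on $[\tau,T]$, and $V_n$ is constant until the pause. After the pause, \eqref{eq:laggard} gives
\[
V_n(t)-V_n(\tau)=\int_p^{F(t)}[\omega_p(x)-1]\,dx .
\]
The right side is convex in $F(t)$ and vanishes when $F(t)$ is $p$ or $1$. It is thus nonpositive, and zero at $T$. By \eqref{eq:UV}, this asymmetric profile is an equilibrium.

\emph{Step 4: sufficiency.} Assume $J<1$, and take any equilibrium, with start $\tau$. Let
\[
A^\circ(t)=\bigcap_{\tau\le s\le t}A(s)
\]
be the set of players that have been active without interruption. If $i,j\in A^\circ(t)$, then almost everywhere on $[\tau,t]$,
\[
0=V_i'-V_j'=(F_j-F_i)\,\E[\gamma_{Y+1}-\gamma_Y]-(f_j-f_i),
\]
where $Y$ counts the moves of the other players. Gronwall's inequality gives $F_i=F_j$ on $[\tau,t]$.

Let $t^*$ be the supremum of the dates $t\in[\tau,T]$ such that $A=A^\circ$ on $[\tau,t]$. We first show that $A(t^*)=A^\circ(t^*)$. This is immediate if $t^*=\tau$, so suppose $t^*>\tau$. The sets $A^\circ(t)$ shrink over time. By Lemma \ref{lem:start} and continuity of the $V_i$, the set $A^\circ(t^*)$ has at least two members. Let $F$ be their common distribution function on $[\tau,t^*]$.

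Take $j\notin A^\circ(t^*)$. Let $u<t^*$ be the last date at which $j$ belongs to $A^\circ$, with $u=\tau$ if it never does. On $(u,t^*)$ player $j$ is inactive, and $F_j$ stays at $p=F(u)$. At any date in this interval, every active player has followed $F$, and every inactive player stays at an earlier value of $F$. Step 2 therefore applies almost everywhere on the interval. It gives $F(t^*)>p$ and
\begin{equation}\label{eq:noreturn}
V_j(t^*)-V_j(u)\le\int_p^{F(t^*)}[\omega_p(x)-1]\,dx<0 .
\end{equation}
The last inequality holds because $\omega_p$ is nondecreasing and has mean $J(p)<1$ on $[p,1]$. Thus $j\notin A(t^*)$, as required.

Suppose next that $t^*<T$. The members of $A(t^*)$ have equal values of $F_i(t^*)$, and hence of $R_i(t^*)$. By continuity, there is an interval $[t^*,t^*+\varepsilon]$ on which
\[
A(t)\subseteq A(t^*),\qquad (n-2)R_j(t)<(n-1)R_i(t)\quad\text{for all }i,j\in A(t^*).
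\]
At almost every date in this interval, $a=|A(t)|\ge2$, and summing \eqref{eq:complementarity} gives $\sum_kf_k=\sum_{i\in A(t)}R_i/(a-1)$. If $j\in A(t^*)\setminus A(t)$, then $a\le n-1$, so
\[
V_j'=R_j-\sum_kf_k\le R_j-\frac{n-1}{n-2}\min_{i\in A(t)}R_i<0 .
\]
Hence $V_j$ is nonincreasing on the interval for every $j\in A(t^*)$. It follows that $A=A^\circ$ there, contrary to the definition of $t^*$.

Therefore $t^*=T$. By the argument for \eqref{eq:noreturn}, a player $j\notin A^\circ(T)$ would have $F_j(T)=p<1$ and $V_j(T)<v_j$. It would then have an atom at a date that is not optimal. So $A^\circ(T)=N$, and the equilibrium is symmetric.
\end{proof}

\section{Applications}\label{sec:6}

\subsection{Bertrand Repricing with Inventory-Dependent Penalties}

In the pricing model of \citet{SS}, firms at the old price divide a fixed demand $D$ and earn the margin $m_L>0$. Once all have repriced, they divide it at the margin $m_H\ge0$. Put $\delta=1-m_H/m_L$. With $n$ firms, subtracting the payoff from immediate repricing gives the current rents
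\begin{equation}\label{eq:bertrand}
\gamma_m=\frac{m_LD}{n-m}\quad(0\le m\le n-2),\qquad \gamma_{n-1}=m_LD\Bigl(1-\frac{1-\delta}{n}\Bigr).
\end{equation}
We take each initial inventory to be at least $DT$, so that every commitment is feasible.

Consider first two firms with different margins and inventories. Let $\Lambda_j(t)$ be firm $j$'s current-value penalty, and put $a_j(t)=m_{L,j}D/(2\Lambda_j(t))$. Rents are positive whenever $\delta_j>-1$, so the new margin may exceed the old one. System \eqref{eq:shoot} becomes $F_i'=a_j(1+\delta_jF_i)$ for $i\ne j$. Write $\phi(\delta)=\log(1+\delta)/\delta$, with $\phi(0)=1$. The equation $Z(\tau)=T$ is then
\[
\max_{j=1,2}\ \frac1{\phi(\delta_j)}\int_\tau^Ta_j(t)\,dt=1 .
\]
By Theorem \ref{thm1}, an equilibrium exists exactly when this equation has a root $\tau\ge0$, and it is then unique. If the two terms differ at the root, the firm with the larger one has an atom at $T$.

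Now consider three identical firms with $0\le\delta<1$, so that $\gamma_0<\gamma_1<\gamma_2<2\gamma_1$. An earlier repricing depletes inventory and may raise the next penalty. Suppose it less than doubles it:
\[
\Lambda(t;\infty)\le\Lambda(t;s)<2\Lambda(t;\infty).
\]
Then the game is balanced. If exactly one firm has moved, two of the products in Proposition \ref{prop:balance}(iii) are equal, and the third is less than their sum. In every other case, the largest product is less than twice the smallest. There is therefore at most one equilibrium, for any common discount rate.

\subsection{Bertrand Repricing and the Number of Firms}

With more firms, the rents \eqref{eq:bertrand} rise too steeply for balance, and we turn to Theorem \ref{thm2}.

\begin{proposition}[Market size and uniqueness]\label{prop:bertrand}
Consider $n$ identical firms with rents \eqref{eq:bertrand}, $\delta\in[0,1]$, no discounting, a constant penalty $\Lambda$ for each earlier mover, and $T\ge n(n-1)\Lambda/(m_LD)$. There is exactly one Nash equilibrium if $n\le4$, and there are asymmetric equilibria if $n\ge7$. For every $n\ge4$, equilibrium is unique if and only if
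\begin{equation}\label{eq:criterion}
(n-2)\int_0^1\frac{xS'(x)+\delta(n-1)x^{n-1}}{(n-1)S(x)-xS'(x)}\,dx<1,\qquad S(x)=\sum_{k=0}^{n-2}x^k .
\end{equation}
\end{proposition}

\begin{proof}
Divide payoffs by $\Lambda$. The horizon condition becomes $T\ge(n-1)/\gamma_0$, so \eqref{eq:symmetric} gives a symmetric equilibrium. If $n=2$, or if $n=3$ and $\delta<1$, the game is balanced and Theorem \ref{thm1} gives uniqueness.

In all other cases \eqref{eq:logconvex} holds. Indeed, the successive ratios increase to $3/2$ and are followed by the last ratio, $2-2(1-\delta)/n\ge3/2$. All ratios are at most $2$ and the first is smaller, so $\kappa(x)<1$ for $x<1$. Hence $J(p)<(n-2)/2$, which gives uniqueness for $n\le4$.

For $n\ge4$, Appendix \ref{app:bertrand} shows that $J$ is nonincreasing, that $J(0)$ is the left side of \eqref{eq:criterion}, and that $J(0)>1$ when $n\ge7$. Theorem \ref{thm2} completes the proof.
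\end{proof}

\subsection{Competitive Maintenance}

Capacity limits can lead to a different conclusion. Suppose that identical plants gain business whenever a rival shuts down, but that each further shutdown adds no more than the one before. If the penalty depends only on the date, Proposition \ref{prop:balance}(iv) applies. There is then at most one equilibrium, however many plants compete. The multiplicity in large Bertrand markets thus depends on the accelerating gains of the last few firms that remain.

\section{The Limits of Uniqueness}\label{sec:7}

With a common history-independent penalty, \eqref{eq:share} bounds each share $G_j/\sum_iG_i$ by $1/(n-1)$. This constant cannot be raised, even for players that are identical and have stationary payoffs.

\begin{proposition}[The share bound is sharp]\label{prop:sharp}
For every $n\ge3$ and $\varepsilon>0$, there is a game with identical players, stationary payoffs, and a constant penalty in which all shares are below $(1+\varepsilon)/(n-1)$ and there are at least $n$ Nash equilibria.
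\end{proposition}

\begin{proof}
Let the penalty be $1$, and let the rent after $m$ moves be $\eta+m+\varepsilon\mathbf 1\{m=n-1\}$, where $\eta>0$. Without the last term, $j$'s rent is $\sum_{k\ne j}w_k$, with $w_k=\eta/(n-1)+\mathbf 1\{k\text{ has moved}\}$. Its share would then be below $1/(n-1)$. The last term multiplies each rent by a factor in $[1,1+\varepsilon]$, which proves the bound.

Take $T>(n-2)/\eta$. Let player $n$ choose $T$. Let the others follow $(n-2)F'=\eta+(n-2)F$, from $F(\tau)=0$ to $F(T)=1$. They are indifferent on $(\tau,T)$ and are best responding. On this interval,
\[
V_n'=\varepsilon F^{n-1}-\frac{\eta}{n-2}
\]
is increasing. So $V_n$ attains its maximum over $[0,T]$ at $\tau$ or at $T$. By dominated convergence,
\[
V_n(T)-V_n(\tau)=\int_0^1\frac{(n-2)\varepsilon x^{n-1}-\eta}{\eta+(n-2)x}\,dx\longrightarrow\frac{\varepsilon}{n-1}\qquad\text{as }\eta\downarrow0 .
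\]
The profile is therefore an equilibrium for small $\eta$. Any of the $n$ players can take the role of player $n$.
\end{proof}

Balance alone does not give uniqueness either. Once there are three players, heterogeneity and dependence on calendar time can together produce many roots of the shooting equation.

\begin{proposition}[A continuum of equilibria]\label{prop:continuum}
There is a balanced three-player game with a constant penalty, in which rivals' moves never lower rents, that has a continuum of Nash equilibria.
\end{proposition}

\begin{proof}
Let $T=17$, $\Lambda_{ij}=24$, $G_1=2$, and $G_2=G_3=3+\beta(t)\xi(h_1)$. Here $\beta\ge0$ is continuous, vanishes on $[0,16]$, and has integral $36$. The function $\xi$ is zero on $[0,12]\cup\{\infty\}$, equals one on $[14,17]$, and is linear on $[12,14]$. Condition \eqref{eq:share} holds.

Take any $\tau\in[2,4]$. Until $\tau+12$, system \eqref{eq:shoot} gives $f_1=1/12$ and $f_2=f_3=1/24$. At that date player 1's probability runs out, $F_2=F_3=1/2$, and $\E\,\xi(x_1)=(\tau-1)/12$. Afterward, $f_2=f_3=[3+\beta(t)(\tau-1)/12]/24$. Hence
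\[
F_2(17)=F_3(17)=\frac12+\frac{3(5-\tau)+3(\tau-1)}{24}=1 .
\]
Thus $Z(\tau)=T$ for every $\tau\in[2,4]$. By Theorem \ref{thm1}, each such start gives an equilibrium, with payoffs $(2\tau,3\tau,3\tau)$.
\end{proof}

\section{Conclusions}\label{sec:8}

The equilibrium found by \citet{SS} is the only Nash equilibrium of their game. With two players, uniqueness requires neither symmetry nor a rent that rises after the rival moves. With more players, balance forces a common start and reduces the equilibrium problem to one scalar equation. That equation has at most one root when players are identical or payoffs are stationary.

When rents rise steeply enough with the number of departures, one player can profitably hold out while the others randomize. Theorem \ref{thm2} locates this transition exactly in the log-convex benchmark. We have not classified unbalanced games with general history dependence. All our results also concern committed dates, and the game in which plans can be revised requires a separate analysis.

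\appendix

\section{Details for the Shooting Construction}\label{app}

\subsection{Uniform Bounds}

The set of pairs $(t,\nu)$, with $\nu$ a belief at $t$, is compact when measures on $H_T$ carry the weak topology. The maps $R$ and $L$ are continuous on this set. To see this, extend the primitives continuously to all histories with coordinates in $H_T$, and use weak convergence of product measures.

By Lemma \ref{lem:linear}, $L_{AA}$ is invertible when $|A|\ge2$, and the nonzero part of $\Psi^A$ is $L_{AA}^{-1}R_A$. Hence $\Psi^A$ is continuous, the inverses $L_{AA}^{-1}$ are uniformly bounded, and there are constants with
\[
0<c\le\Psi_i^A\le C\qquad\text{whenever }i\in A\text{ and }|A|\ge2.
\]
Since the primitives are bounded, $R$ and $L$ are Lipschitz in $\nu$ for the total variation norm, uniformly in $t$. The bound on the inverses gives the same property for $\Psi^A$. So there is a $K>0$ such that any two profiles with densities $f$ and $\tilde f$ before $t$ satisfy
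\begin{equation}\label{eq:lipschitz}
\bigl\|\Psi^A(t,\mu^t)-\Psi^A(t,\tilde\mu^t)\bigr\|_1\le K\int_0^t\|f(s)-\tilde f(s)\|_1\,ds .
\end{equation}

\subsection{Solving the System from a Given Start}

Suppose the solution has been uniquely determined up to a date $s\in[\tau,T)$, and put $B=B(s)$. If $|B|\le1$, its only continuation is $f=0$. Otherwise let
\[
\varepsilon=\min\Bigl\{T-s,\ \frac1{2K},\ \min_{i\in B}\frac{1-F_i(s)}{2C}\Bigr\}.
\]
Consider the closed subset of $L^1([s,s+\varepsilon];\mathbb R^n)$ on which $0\le f_i\le C$ for $i\in B$ and $f_i=0$ for $i\notin B$. Every continuation of the solution belongs to this set, and every member of the set leaves $B(t)$ unchanged. The map $f\mapsto\Psi^B(t,\mu^t)$ sends the set into itself and is a contraction by \eqref{eq:lipschitz}. The solution thus extends uniquely to $s+\varepsilon$.

Repeat this step, beginning at $s=\tau$. Either $T$ is reached, or the step lengths tend to zero. In the latter case, the endpoints converge to $T$ or to a date at which $F_i=1$ for some $i\in B$. At such a date we restart with a smaller set $B$. There are at most $n-1$ restarts, so the solution exists and is unique on $[0,T]$.

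\subsection{Dependence on the Start}

Let $\tau_k\to\tau$, and let $F^k$ be the solution started at $\tau_k$. For each $i$ there is an $e_i^k\in[\tau_k,T]$ such that, almost everywhere, $f_i^k$ lies in $[c,C]$ on $(\tau_k,e_i^k)$ and vanishes elsewhere. By the Arzel\`a--Ascoli theorem, we may pass to a subsequence along which $F^k\to F$ uniformly and $e_i^k\to e_i$ for every $i$. Let $\mu$ be the profile defined by $F$, and put $B(t)=\{i:F_i(t)<1\}$. We show that $\mu=\mu[\tau]$.

Fix $t\in(\tau,T)$ different from all the $e_i$, and let $E=\{i:e_i>t\}$. For large $k$ we have $E=\{i:e_i^k>t\}$, so $E$ is empty or has at least two members.

If $E$ is empty, then at least $n-1$ of the numbers $F_i^k(t)$ equal one. The same is true in the limit, so $\Psi^{B(t)}=0=\Psi^E$. If $E$ is nonempty, then $F_i^k(t)=1$ for $i\notin E$, while $F_i^k(t)\le1-c(e_i^k-t)$ for $i\in E$. Taking limits gives $B(t)=E$.

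In both cases, weak continuity of $\Psi^E$ shows that the right side of \eqref{eq:shoot} for $F^k$ converges at $t$ to $\Psi^{B(t)}(t,\mu^t)$. By dominated convergence, $F$ solves \eqref{eq:shoot} with start $\tau$. Hence $\mu=\mu[\tau]$.

If $Z(\tau_k)\le T$ for all $k$, then at least $n-1$ of the numbers $F_i^k(T)$ equal one. This passes to the limit, so $Z(\tau)\le T$. If $Z(\tau_k)\ge T$ for all $k$, then at least two of the $e_i^k$ equal $T$, and so do at least two of the $e_i$. For these players, $F_i(t)\le1-c(T-t)<1$ on $[\tau,T)$. Hence $Z(\tau)\ge T$. This proves Lemma \ref{lem:shoot}.

\section{Calculations for the Bertrand Market}\label{app:bertrand}

Let $n\ge4$. The function $\kappa$ is unchanged when rents are rescaled, so take $m_LD=1$. Put $d=(1-\delta)(n-1)\in[0,n-1]$. For $X$ binomial with parameters $(n-2,x)$,
\begin{align*}
\E\frac1{n-X}&=\int_0^1y\,\bigl(x+(1-x)y\bigr)^{n-2}dy=\frac{(n-1)S-xS'}{n(n-1)},\\
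\E\frac1{n-1-X}&=\int_0^1\bigl(x+(1-x)y\bigr)^{n-2}dy=\frac{S}{n-1}.
\end{align*}
The first expression is $\E\gamma_X$. The second, less $(1-\delta)x^{n-2}/n$, is $\E\gamma_{X+1}$. Therefore
\[
\kappa(x)=\frac{S+xS'-d\,x^{n-2}}{(n-1)S-xS'} .
\]
Since $x(S+xS')=xS'+(n-1)x^{n-1}$, the number $J(0)=(n-2)\int_0^1x\kappa(x)\,dx$ is the left side of \eqref{eq:criterion}.

\emph{Monotonicity of $J$.} Let $\chi(x)=(1-x)\kappa(x)/(1+\kappa(x))$, which is positive on $(0,1)$. Using $(1-x)(S+xS')=S-(n-1)x^{n-1}$, we obtain
\[
n\chi(x)=1-\frac{(n-1)d+n(n-1-d)x}{n\,x^{2-n}S(x)-d}.
\]
The numerator of the fraction is nonnegative and nondecreasing. Its denominator is positive and decreasing. Hence $\chi$ is nonincreasing. The substitution $x=p+(1-p)y$ gives
\[
J(p)=(n-2)\int_0^1y\,\frac{(1-p)\kappa(x)}{1+p\kappa(x)}\,dy,\qquad
\frac{1+p\kappa(x)}{(1-p)\kappa(x)}=\frac{1-y}{\chi(x)}-1 .
\]
For fixed $y$, the point $x$ increases with $p$. The positive quantity on the right is thus nondecreasing in $p$, and $J$ is nonincreasing.

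\emph{Seven or more firms.} Let $u_n(x)=xS'(x)/S(x)$ and $\bar u_n=\int_0^1u_n(x)\,dx$. Dropping the term in $\delta$ and applying Jensen's inequality gives
\[
J(0)\ge(n-2)\int_0^1\frac{u_n(x)}{n-1-u_n(x)}\,dx\ge\frac{(n-2)\bar u_n}{n-1-\bar u_n}.
\]
The last expression exceeds one when $\bar u_n>1$. Now $u_n(x)$ is the mean of the distribution on $\{0,\dots,n-2\}$ with weights proportional to $x^k$, so it increases with $n$. It remains to check $n=7$. There $S=(1-x^6)/(1-x)$, and integration by parts gives
\[
\bar u_7=\log6-\int_0^1\log S(x)\,dx=\log6-1+\sum_{k\ge1}\frac1{k(6k+1)} .
\]
We have $\log6>1.79$, and the first five terms of the series sum to
\[
\tfrac17+\tfrac1{26}+\tfrac1{57}+\tfrac1{100}+\tfrac1{155}>0.215 .
\]
Thus $\bar u_7>1$, and $J(0)>1$ for every $n\ge7$.

\end{document}
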